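# Integrality gaps of layered graph models for hop-constrained and diameter-constrained minimum spanning trees with metric costs

Claude

*Autonomous unpublished manuscript*

**Abstract** The directed cut model over a layered graph gives remarkably tight linear programming bounds for the hop-constrained minimum spanning tree problem. We prove that on complete graphs with metric costs its integrality gap is at most an absolute constant, independent of the number of nodes and of the hop limit. The same holds for two weaker flow models. We then lift the model with variables that record the first arc used by a tree in each of polynomially many ordered lists, which are chosen from the costs. For metrics of fixed doubling dimension, and hence for Euclidean instances of fixed dimension, a constant number of Sherali–Adams levels on these variables reduces the gap to $1+\varepsilon$. Both results allow node-dependent hop limits, respect the limits exactly, and come with randomized polynomial-time rounding algorithms. They carry over to the diameter-constrained problem by enumerating the center of the tree.

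**Keywords** Hop constraints · Layered graphs · Integrality gap · Extended formulations

**Mathematics Subject Classification** 90C10 · 90C27 · 68W25

## 1 Introduction

An instance of the hop-constrained minimum spanning tree problem (HMSTP) consists of a graph with positive edge costs, a root and an integer $H$. One asks for a cheapest spanning tree in which no node is more than $H$ edges from the root. In the diameter-constrained problem (DMSTP) there is no root, and a bound $D$ applies to all paths of the tree. Both problems are NP-hard, and the HMSTP is MAX-SNP-hard for metric costs and $H=2$ [1].

The leading exact methods rest on linear programming bounds. Gouveia gave a multicommodity flow model [12] and then a stronger hop-indexed version, Hop-MCF [13]. Gouveia, Simonetti and Uchoa [14] recast the HMSTP as a Steiner problem in a layered graph and proved that the resulting directed cut model, Hop-Cut, dominates Hop-MCF. Its relaxation was integral on all but one of their HMSTP instances, most of which are Euclidean.

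A dominance theorem does not say how far a bound can be from the optimum. For arbitrary costs the gap is unbounded, because the case $H=2$ encodes set cover. For metric costs we know of no published bound, for any of these models, that is independent of $H$ and of the number $n$ of nodes.

Approximation algorithms for metric costs have been developed by other means. Althaus et al. [2] obtained ratio $O(\log n)$, and Kantor and Peleg [16] ratio $1.52\cdot 9^{H-2}$. In the Euclidean plane, Laue and Matijević [17] gave an approximation scheme with $H$ in the exponent of the running time, which Fakcharoenphol and Wongwattanakij [10] reduced to $\log H$. For doubling metrics, Böhm et al. [7] gave a quasi-polynomial scheme for fixed $H$ that may use one extra hop.

In this paper we compare the layered graph bound with the integer optimum. Theorem 1 shows that the gap of Hop-Cut is bounded by an absolute constant for all metric costs and all hop limits. Theorem 2 shows that, for fixed doubling dimension, a polynomial-size lifting of Hop-Cut has gap $1+\varepsilon$. Rounding these relaxations gives a constant-factor approximation and a polynomial-time approximation scheme, respectively, with $H$ part of the input. Both theorems cover node-dependent limits, a variant suggested in [14].

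Several ingredients are adapted from earlier work. The first proof uses the filtering step of facility location rounding [19]. It also uses a discrete relative of the theorems of Jones [15] and of David and Schul [9], which say that a curve of finite length is nearly straight at most places and scales. The second proof uses random ball decompositions [20], duplication near boundaries [3], and the link between Sherali–Adams relaxations and tree decompositions [6, 18]. In both, dense regions are absorbed in the spirit of [4, 5].

Section 2 presents the models and states the two theorems, which are proved in Sects. 3 and 4. Section 5 treats the DMSTP, and Sect. 6 concludes.

## 2 The layered graph model and a lifted version

Let $c$ be a metric on a set $V$ of $n$ nodes. We write $B(y,R)$ for a closed ball in $V$, and MST for the cost of a minimum spanning tree. Logarithms are to base 2.

To cover both problems we allow a set $V_0$ of one or two roots. Every other node $v$ has a limit $H(v)\in\{1,\dots,n\}$. A solution is a spanning forest with one tree per root, in which each $v$ has depth at most $H(v)$. With two roots we also pay for the edge between them. Its cost is $c_0$, and $c_0=0$ for one root. The optimal value is OPT.

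### 2.1 Model Hop-Cut

The layered graph has a node $(v,0)$ for each root, and copies $(v,1),\dots,(v,H(v))$ of each other node. For $u\ne v$, an arc $a$ from $(u,h-1)$ to $(v,h)$ has cost $c_a=c(u,v)$, *head* $v$ and *layer* $h$. After its zero-cost arcs are eliminated, the relaxation of [14] reads as follows.

**Model Hop-Cut**
$$\min\ c_0+\sum_a c_aX_a\qquad\text{s.t.}\qquad X(\delta^-(W))\ge1\ \text{ for all }W,\qquad X\ge0. \tag{1}$$

Here $W$ ranges over the sets of layered nodes that contain no root and contain all copies of some node.

Let $x_e$ be the sum of $X$ over the copies of an original arc $e$. By flow decomposition, each $v\notin V_0$ has a random simple path $P_v$ from a root to $v$ such that
$$\Pr[e\in P_v]\le x_e\ \text{ for all }e,\qquad \mathbb E|P_v|\le H(v). \tag{2}$$
Hop-MCF and the flow model of [12] also provide such paths.

Put $Z=c_0+c\cdot x$. By (2), $x$ together with the edge between the roots gives every undirected cut value at least 1. Any vector with this property costs at least $\mathrm{MST}/2$ (see [11]), so $\mathrm{MST}\le2Z$.

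**Theorem 1** *There is an absolute constant $\Gamma$ such that $\mathrm{OPT}\le\Gamma Z$ for every metric instance and every $x$ satisfying* (2). *In particular, Hop-Cut and Hop-MCF have integrality gap at most $\Gamma$ for metric costs. A solution of cost $O(Z)$ can be found from the flows in randomized polynomial time.*

The gap exceeds 1 even for Euclidean costs. Take a regular pentagon of side 1, a root in $\mathbb R^3$ at distance $\sqrt5$ from its vertices, and $H=2$. Then $\mathrm{OPT}=3+2\sqrt5>7.47$. Giving value $1/3$ to the five root arcs and to the ten side arcs of layer 2 satisfies (1) at cost less than $7.07$.

### 2.2 Model Lifted Hop-Cut

Give each root a dummy entering arc of cost 0 and layer 0. A *list* is an ordered set of layered arcs. A solution *answers* a list with the first arc of the list that it uses. If it uses none, the answer is a symbol $\bot$, placed after all arcs.

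Order all arcs by layer, then by cost, then by a fixed rule. A node set $Q$ defines the list of arcs with head in $Q$, in this order, and we denote this list by $Q$ as well. Its answer identifies a node of least depth in $Q$.

Let $\mathcal L$ be a family of lists that includes the singleton node sets. An *assignment* $\alpha$ gives answers to some lists of $\mathcal L$. It is *consistent* if the following rules hold.

- (C1) Distinct arcs that occur as answers have distinct heads.
- (C2) No arc that occurs as an answer precedes, in a list of $\alpha$, the answer to that list.
- (C3) The answer to a node set $Q$ is an arc. Its layer is at most $h$ if some answer leaves a node $(y,h)$ with $y\in Q$.

The lifted model of level $r$ has a variable $Y_\alpha\ge0$ for each consistent assignment to at most $r$ lists. Inconsistent or conflicting assignments have $Y_\alpha=0$.

**Model Lifted Hop-Cut** consists of (1) and
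$$Y_\emptyset=1,\qquad Y_{(\{v\}\mapsto a)}=X_a,\qquad \sum_aY_{\alpha\cup(L\mapsto a)}=Y_\alpha\quad(|\alpha|<r,\ L\in\mathcal L). \tag{3}$$

Every solution gives a feasible point, whatever $\mathcal L$ is. For $r\ge2$, (C1) and (3) imply $Y_{(L\mapsto a)}\le X_a$ for every list $L$ and non-dummy arc $a$.

A metric has *doubling dimension* at most $d$ if every ball is covered by $2^d$ balls of half the radius. Euclidean instances in $\mathbb R^m$ have $d=O(m)$.

**Theorem 2** *Let $d\ge1$ and $0<\varepsilon\le1$. There is $r=(2d/\varepsilon)^{O(d^2)}$ with the following property. For every metric instance of doubling dimension at most $d$, one can construct a polynomial-size family $\mathcal L$ for which Lifted Hop-Cut of level $r$ has integrality gap at most $1+\varepsilon$. For fixed $d$ and $\varepsilon$, a solution of expected cost at most $1+\varepsilon$ times the bound can be found in randomized polynomial time.*

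### 2.3 Levels, cells and items

A *level* is an integer $k$ with $k_0\le k\le k_1$. Here $k_1=\lceil\log\operatorname{diam}V\rceil$, and $2^{k_0}$ is a sufficiently small constant fraction of the least distance. In Sect. 4 this fraction depends on $d$ and $\varepsilon$.

We fix nested partitions of $V$ into *cells*, one partition per level. Level-$k_0$ cells are singletons, each its own center. The centers of level $k$ are a maximal set of centers of level $k-1$ that are pairwise more than $2^{k-2}$ apart. Each cell of level $k-1$ joins a new center within $2^{k-2}$ of its own. Level-$k$ cells then have diameter at most $2^k$. We write $Q_k(w)$ for the level-$k$ cell containing $w$.

An *item* $\beta$ has a position $z_\beta\in V$, a scale $t(\beta)\in(k_0,k_1]$ and weight $2^{t(\beta)}$. Starting from a family of *basic* items, process the levels upwards. At level $k$, consider in each cell the unabsorbed items of scale at most $k$. If they weigh at least $2^{k+1}$, they are *absorbed* by a new item of scale $k$ placed in that cell.

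The new item is *above* the items it absorbs and all items below them. Every item is above itself. An item is *alive at level $k$* if its scale is at most $k$ and it is not absorbed at a level at most $k$. Three facts follow.

- (I1) All items together weigh at most twice as much as the basic items.
- (I2) The items alive at level $k$ in a level-$k$ cell weigh less than $2^{k+1}$.
- (I3) A basic item $g$ with $t(g)\le k$ has exactly one item above it that is alive at level $k$. Every $\beta$ above $g$ has $t(\beta)\ge t(g)$ and $c(z_g,z_\beta)\le2^{t(\beta)}$.

## 3 Bounding the gap for metric costs

In this section we prove Theorem 1. Arcs are arcs of the original graph, and hidden constants are absolute. We construct sets $V_0=S_0\subseteq S_1\subseteq\cdots$ of *open* nodes with $v\in S_{H(v)}$. Each node of $S_h\setminus S_{h-1}$ is joined to its nearest node in $S_{h-1}$.

For $2^i<c(v,V_0)$, let $g_v(i)$ be the number of arcs of $P_v$ after its last entry into $B(v,2^i)$, and put
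$$\lambda_v(i)=H(v)-\mathbb E\,g_v(i)\ \ge1 .$$
For larger $i$ put $\lambda_v(i)=0$. Note that $\lambda_v(k_0)=H(v)$. We use $\lambda_v(i)$ as a fractional deadline for opening a node within $2^{i+1}$ of $v$.

Let $i<j$ and $2^j<c(v,V_0)$. The nonnegative integer $g_v(j)-g_v(i)$ is zero with probability at least $1-\lambda_v(i)+\lambda_v(j)$. When it is zero, a single arc enters both balls. Hence
$$x\big(\{e:\ \text{head in }B(v,2^i),\ c_e>2^{j-1}\}\big)\ \ge\ 1-\lambda_v(i)+\lambda_v(j). \tag{4}$$

Inequality (4) will pay for long moves towards $v$. For the remaining moves we give each node $z$ a radius $\rho(z)$, and open $z$ as soon as an open node is that close. We write
$$S^+=S\cup\{z:\ c(z,S)\le\rho(z)\}.$$

### 3.1 Choosing the radii

A pair $(y,k)$ is *$J$-flat* if there is a node $o$ such that $f=c(o,\cdot)-c(o,y)$ satisfies
$$c(p,q)-2^k/J\le|f(p)-f(q)|\le c(p,q)\qquad\text{for all }p,q\in B(y,J2^k).$$
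We call $f$ and $-f$ *charts* at $(y,k)$. The following lemma is proved in the appendix.

**Lemma 1** *Fix $J\ge1$. The nodes $y$ for which $(y,k)$ is not $J$-flat can be covered by $n_k$ sets of diameter at most $2^k/J$, where $\sum_k2^kn_k=O(\mathrm{MST})$.*

Put $K=10^4$ and $\eta=1/K$. Let $A_k(y)$ be the set of arcs with head in $B(y,8\cdot2^k)$ and cost greater than $\eta2^k$.

**Lemma 2** *One can compute a set of active pairs, and radii with $\sum_z\rho(z)=O(Z)$, such that:*

- (a) *$(y,k)$ is active if $k=k_0$, if it is not $K$-flat, or if $c(y,V_0)\le8\cdot2^k$.*
- (b) *If $(y,l)$ is inactive for all $k\le l\le k'$, then $\sum_{l=k}^{k'}x(A_l(y))\le1/20$.*
- (c) *If $(y,k)$ is active and $c(y,S)\le K2^k$, then $c(p,S^+)\le\eta2^k$ for all $p\in B(y,K2^k)$.*

*Proof* For each edge $e$ of a minimum spanning tree, place a basic item of scale $\lceil\log c_e\rceil$ at each of its ends. In a first phase, activate the pairs listed in (a). Also activate every $(y,k)$ with $y$ within $8\cdot2^k$ of an item of scale at least $k$.

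In a second phase, process the levels downwards. For an inactive $(y,k)$, let $k^+$ be the next higher level that is active at $y$. Call $y$ a candidate if $\sum_{k\le l<k^+}x(A_l(y))>1/20$. Choose a maximal set of candidates that are pairwise more than $4\cdot2^k$ apart. Activate at level $k$ all nodes within $4\cdot2^k$ of a chosen one. This gives (b).

We claim that the sum of $2^k$ over the chosen pairs is $O(Z)$. A chosen $(y,k)$ charges $20\cdot2^kx_e$ to each $(e,l)$ with $k\le l<k^+$ and $e\in A_l(y)$. Fix $(e,l)$ and consider the chosen pairs that charge it. Their balls $B(y,2^{k+1})$ are disjoint. Indeed, if $(y,k)$ and $(y',k')$ are two of them with $k<k'$, then $(y,k')$ is inactive, so $c(y,y')>4\cdot2^{k'}$.

For one such pair, follow the spanning tree from $y$ towards a root until it leaves $B(y,2^k)$. Since $(y,k)$ was not activated in the first phase, the basic items met in this ball have scale less than $k$. Consider the items above them that are alive at level $k$. They lie in $B(y,2^{k+1})$.

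The edges below such an item $\beta$ span an interval of values of $c(y,\cdot)$ of length at most $4\cdot2^{t(\beta)}$. These intervals cover $[0,2^k]$, so the items weigh at least $2^k/4$. They are still alive at level $l$, since an item absorbing one of them would have activated a level in $(k,l]$ at $y$.

All these items, for all pairs charging $(e,l)$, lie within $18\cdot2^l$ of any one of the nodes $y$. Since $(y,l)$ is $K$-flat, this ball meets $O(1)$ cells of level $l$. By (I2), the charge to $(e,l)$ is $O(2^lx_e)$. As $2^l<Kc_e$, summing over $l$ and $e$ proves the claim.

Call the following pairs *seeds*: the chosen pairs, the pairs at a root, the pairs of level $k_0$, and the pairs $(z_\beta,k)$ with $k\le t(\beta)$. The sum of $2^k$ over the seeds is $O(Z)$. An active $K$-flat pair $(y,k)$ is within $8\cdot2^k$ of a level-$k$ seed.

Among the nodes within $K2^k$ of an active pair of level $k$, choose a maximal set $N_k$ with pairwise distances greater than $\eta2^k$. Put $\rho(z)=\sum_{k:\,z\in N_k}3K2^k$. Then (c) holds.

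It remains to count $N_k$. Lemma 1 with $J=4K$ bounds the number of its members that are not $4K$-flat at level $k$. If a member is $4K$-flat, the active pair near it is $K$-flat, so the member is within $(K+8)2^k$ of a seed. Its chart shows that only $O(K^2)$ members are that close to the same seed. Thus $\sum_k2^k|N_k|=O(Z)$. □

### 3.2 Crossing inactive levels

Across a run of inactive levels the instance looks like a line, and $P_v$ must spend many hops. The next lemma shows that the radii cover the same distance in fewer hops.

**Lemma 3** *Let $j\ge i+4$, let $(v,j)$ be active, and let $(v,l)$ be inactive for $i\le l<j$. There is an integer $m$ with $1\le m\le\lambda_v(i)-\lambda_v(j)-1$ such that the following holds. If $c(v,T_0)\le2^{j+1}$ and $T_{t+1}\supseteq T_t^+$ for all $t$, then $c(v,T_m)\le2^{i+1}$.*

*Proof* **Two sides.** Let $U=\{y:2^i<c(v,y)\le2^j\}$, and take a chart $f_l$ at $(v,l)$ for each $i\le l<j$. Consider nodes whose distance from $v$ lies in $[2^{l-1},2^{l+2}]$. Two of them, $p$ and $q$, have opposite signs under $f_l$ exactly when $c(p,q)>\max\{c(v,p),c(v,q)\}$. We may therefore orient the charts so that consecutive ones agree in sign on their common range.

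This gives each $y\in U$ a sign. Put $F(y)=\pm c(v,y)$ accordingly. If the distances of $p,q\in U$ from $v$ are within a factor 2, then
$$\big|\,|F(p)-F(q)|-c(p,q)\,\big|\le3\eta\,c(v,p). \tag{5}$$

Let $P$ be the part of $P_v$ that starts after its last entry into $B(v,2^j)$ and ends just before it next enters $B(v,2^i)$. Its expected number of nodes is at most $\lambda_v(i)-\lambda_v(j)$.

By Lemma 2(b), with probability at least $19/20$ the path $P_v$ avoids $A_l(v)$ for all $i\le l<j$. In that case each of its arcs with head $w\in B(v,2^j)$ costs at most $\eta\max\{c(v,w),2^i\}$. So $P$ crosses $U$ in small steps, and by (5) it keeps one sign. We may assume that the event $G$ that this happens with positive sign has probability at least $19/40$.

Let $U^+$ consist of the positive nodes $y$ with $1.5\cdot2^i\le c(v,y)\le2^{j-1}$. For $y\in U^+$ put $l(y)=\lfloor\log c(v,y)\rfloor-5$. Let $s(y)$ be the highest level at most $l(y)$ that is active at $y$.

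**Counting hops.** Say that $P$ *passes* $(y,k)$ if it has a subpath in $B(y,8\cdot2^k)$ whose ends are at least $15\cdot2^k$ apart and whose arcs cost at most $100\eta2^k$.

On $G$, the path $P$ passes $(y,l(y))$. To see this, take a minimal subpath on which $F$ falls from at least $F(y)+7.8\cdot2^{l(y)}$ to at most $F(y)-7.8\cdot2^{l(y)}$, and use (5).

Suppose that $P$ passes an inactive pair $(y,k)$ and avoids $A_k(y)$. In a chart at $(y,k)$, the ends of the subpath lie beyond $\pm6.9\cdot2^k$ on opposite sides. A minimal portion crossing $[-3.9\cdot2^k,\,3.9\cdot2^k]$ shows that $P$ passes $(y,k-1)$. By Lemma 2(b), for every $y\in U^+$,
$$\Pr\big[P\text{ passes }(y,k)\text{ for all }s(y)\le k\le l(y)\big]\ge\tfrac{19}{40}-\tfrac1{20}>\tfrac13. \tag{6}$$

Hence $B(y,8\cdot2^{s(y)})$ contains at least $500$ nodes of $P$ in expectation. Select a disjoint family of these balls greedily, by decreasing radius, and let $\mathcal B$ be the set of their centers. Then
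$$1\le|\mathcal B|\le(\lambda_v(i)-\lambda_v(j))/500 .$$
Every $p\in U^+$ has some $z\in\mathcal B$ with $s(z)\ge s(p)$ and $c(p,z)\le16\cdot2^{s(z)}$. Put $m=|\mathcal B|+1$.

Inequality (6) also provides approximate midpoints. If $p\in U^+$ and $2^{s(p)}<c(p,q)\le2^{l(p)}$, then some node is within $0.6\,c(p,q)$ of both $p$ and $q$. Indeed, for $k=\lceil\log c(p,q)\rceil$ there is a chart $f$ at $(p,k)$. A subpath passing $(p,k)$ has a node whose value is within $100\eta2^k$ of $f(q)/2$.

**Progress.** By Lemma 2(c), $T_1$ contains a positive node within $2^{j-2}$ of $v$. To find it, apply (c) to a positive node at distance about $2^{j-3}$ from $v$.

Suppose that $t\ge1$ and $c(v,T_t)>2^{i+1}$. We show that some $z\in\mathcal B$ satisfies $c(z,T_t)\le K2^{s(z)}$ for the first time at step $t$. This can happen for at most $|\mathcal B|$ values of $t$, which proves the lemma.

Let $y$ be the positive node of $T_t$ nearest to $v$, and let $R=c(v,y)$. By (5), $B(y,R/4)\subseteq U^+$. An outcome in $G$ supplies a positive node $p_0$ with $|c(v,p_0)-0.995R|\le\eta R$. Then $c(p_0,y)\le0.006R$ and $c(p_0,T_t)\ge0.004R$.

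Write $R_\nu=c(p_\nu,T_t)$. While $R_\nu>2^{s(p_\nu)}$, let $p_{\nu+1}$ be an approximate midpoint of $p_\nu$ and its nearest node in $T_t$. We have $0.4R_\nu\le R_{\nu+1}\le0.6R_\nu$, and all later points are within $1.5R_\nu$ of $p_\nu$. So all points stay within $0.015R$ of $y$ and satisfy $R_\nu\le2^{l(p_\nu)}$. The midpoints therefore exist, and the sequence ends at some node $p$.

Take $z\in\mathcal B$ for $p$, and put $\sigma=2^{s(z)}$. Let $\nu$ be the first index with $R_\nu\le\sigma$. If $\nu>0$, then $R_\nu>0.4\sigma$. If $\nu=0$, then $32\sigma\le c(v,z)\le1.015R+16\sigma$, which gives $R_0\ge\sigma/16$. In both cases
$$\sigma/16\le R_\nu\le\sigma,\qquad c(p_\nu,z)\le18\sigma .$$
Thus $c(z,T_t)\le K\sigma$. If also $c(z,T_{t-1})\le K\sigma$, Lemma 2(c) would give $R_\nu\le\eta\sigma$, a contradiction. □

### 3.3 Rounding layer by layer

For a non-root node $w$ and a level $j\ge k_0+5$, let $\mu_{wj}$ be the total value of the arcs entering $w$ that cost more than $2^{j-5}$. Put
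$$\Lambda_{wj}=\min\{\lceil\lambda_v(i)\rceil:\ v\notin V_0,\ i\le j-5,\ w\in B(v,2^i)\}.$$
The pair $(w,j)$ is *enabled* at the two layers $\Lambda_{wj}-1$ and $\Lambda_{wj}$.

Suppose that the random set $S_{h-1}$ has been defined. Let $\delta_w=c(w,S_{h-1})$, and let $E_{wj}$ be the event $2^{j-2}<\delta_w\le2^{j+1}$. Define random weights
$$\omega_w=\sum_j\mu_{wj}\,\frac{\mathbf 1[E_{wj}]}{\Pr[E_{wj}]},$$
where the sum is over the pairs $(w,j)$ enabled at layer $h$ with $\Pr[E_{wj}]>0$. Roots have weight 0. Form $S_h$ in three steps.

1. Open $S_{h-1}^+$.
2. Open each $w$ independently with probability $\min\{1,2\omega_w\}$.
3. Consider the balls $B(v,2^i)$ of $\omega$-weight at least $1/2$ with $\delta_v>2^{i+1}$. Select a disjoint family greedily, by increasing radius, and open the centers.

Since $1-e^{-2\omega}\ge\omega$ for $0\le\omega\le1/2$, steps 2 and 3 give
$$\Pr\big[c(v,S_h)\le2^{i+1}\mid S_{h-1}\big]\ge\min\{1,\omega(B(v,2^i))\}. \tag{7}$$

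In a ball selected in step 3, every node has $\delta_w\ge\delta_v/2$. So steps 2 and 3 cost at most $6\sum_w\omega_w\delta_w$ in conditional expectation. Over all layers, the expected cost is at most
$$c_0+\sum_z\rho(z)+12\sum_{w,j}2^{j+1}\mu_{wj}=O(Z).$$

**Lemma 4** *For all $v\notin V_0$, all levels $i$ and all $h\ge0$,*
$$\Pr\big[c(v,S_h)\le2^{i+1}\big]\ge\min\{1,\ h+1-\lambda_v(i)\}. \tag{8}$$

*Proof* We use induction on $h$. The case $h=0$ follows from the definition of $\lambda$. Let $h\ge1$. We may assume that $h+1>\lambda_v(i)$. Call the event in (8) *success*.

Suppose first that the lowest level $j\ge i$ active at $v$ satisfies $j\ge i+4$. Let $h'=\lceil\lambda_v(j)\rceil$ and take $m$ from Lemma 3. Then $h'+m<\lambda_v(i)$, so $h'+m\le h$. By induction, $c(v,S_{h'})\le2^{j+1}$ with probability one. Lemma 3 then gives success.

Otherwise, Lemma 2(c) gives success whenever $\delta_v\le2^{i+4}$. Put $B=B(v,2^i)$. Let $j\ge i+5$ be the least level for which some possible value of $S_{h-1}$ has
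$$2^{j-1}<\delta_v\le2^j\quad\text{and}\quad\omega(B)<1. \tag{9}$$
If there is no such level, (7) gives success with probability one. If there is, success is still certain whenever $\delta_v\le2^{j-1}$.

For $w\in B$ we have $h\ge\lceil\lambda_v(i)\rceil-1\ge\Lambda_{wj}-1$. Suppose that $h>\Lambda_{wj}$ for some such $w$. Apply (8) at layer $h-1$ to the node and level that define $\Lambda_{wj}$. This gives $\delta_v\le4\cdot2^{j-5}$ with probability one, and we are done. So assume that $(w,j)$ is enabled for every $w\in B$.

In the outcome (9), all events $E_{wj}$ with $w\in B$ occur. Therefore $\sum_{w\in B}\mu_{wj}/\Pr[E_{wj}]<1$. It follows that the level-$j$ part of $\omega(B)$ is less than 1 in every outcome. This part vanishes unless $\delta_v>2^{j-3}$, and its expectation is $\sum_{w\in B}\mu_{wj}$. By (7),
$$\Pr[\text{success}]\ge\Pr[\delta_v\le2^{j-3}]+\sum_{w\in B}\mu_{wj}.$$

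By induction, the first term is at least $\min\{1,h-\lambda_v(j-4)\}$. By (9) we have $2^{j-4}<c(v,V_0)$, so (4) shows that the second term is at least $1-\lambda_v(i)+\lambda_v(j-4)$. This proves (8). □

*Proof of Theorem 1* Taking $i=k_0$ and $h=H(v)$ in (8) shows that $v\in S_{H(v)}$ with probability one. The forest is therefore feasible, and its expected cost is $O(Z)$.

To obtain an algorithm, run polynomially many copies in parallel. At layer $h$, use the uniform distribution on the current sets as the law of $S_{h-1}$. By Hoeffding's inequality, with high probability every success frequency is within $\xi=1/(4n^2)$ of its conditional expectation.

Each case of Lemma 4 uses the induction hypothesis once, so (8) holds for these frequencies with an additive loss of $h\xi$. At least three quarters of the copies then end feasible. The average cost of the copies has expectation $O(Z)$, and we return the cheapest feasible one. □

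## 4 Closing the gap in doubling metrics

In this section we prove Theorem 2. Arcs are now layered arcs, $(X,Y)$ is feasible for Lifted Hop-Cut, and $Z$ is its value. We sample answers down a random hierarchy of clusters. Different clusters may receive different answers for the same cell, and we show that such disagreements are cheap to repair.

Choose the integer $s$ with $\varepsilon/4<2^{2-s}\le\varepsilon/2$, and put $\Theta=2(2^s+2)$. A constant $M\ge4\Theta$ will be fixed at the end. The letter $\kappa$ denotes quantities bounded by $(2d/\varepsilon)^{O(d)}$ that do not depend on $M$. For $R\ge1$, a ball of radius $R2^k$ meets $(O(R))^d$ cells of level $k$.

By [8, Theorem 1], one can compute a graph on $V$ of cost $2^{O(d)}\mathrm{MST}$ in which any $u$ and $w$ are joined by a path of cost at most $2c(u,w)$. Each edge $g$ of this *spanner* is a basic item, placed at one of its ends, with scale $\lceil\log(c_g/2\Theta)\rceil$. By (I1), all items together weigh at most $\kappa Z$.

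An *object* is an item or a non-dummy arc. An arc $a$ is placed at its head and has scale $t(a)=\lceil\log c_a\rceil-s$. For a node $z$ and a level $j$, the *rank* of an object $o$ at $(z,j)$ is the highest level $t\le\min\{t(o),j\}$, if there is one, such that
$$c(z,z_o)\le6\Theta\,(j-t+1)\,2^t. \tag{10}$$
The *probe* $(z,j)$ is the list of the arcs that have a rank at $(z,j)$, by decreasing rank. The family $\mathcal L$ consists of all cells and all probes.

### 4.1 Random spheres

For each level $j<k_1$, choose a maximal set of nodes that are pairwise more than $M2^j$ apart. Each chosen node $y$ receives a random radius $\varrho\in[M2^j,2M2^j]$, and we call $(y,\varrho)$ a *sphere* of level $j$.

The sphere *separates* the nodes of $B(y,\varrho)$ from the other nodes. Its *distance* from a node $z$ is $|c(y,z)-\varrho|$. It *hits* an item $\beta$ if its distance from $z_\beta$ is at most $3\Theta2^{t(\beta)}$. By (I3), a sphere separating the ends of a spanner edge hits every item above that edge. A pair $(\beta,j)$ is *exceptional* if $\beta$ is alive at level $j$ and is hit by a sphere of level $j$.

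The *clusters* of level $k$ are the classes of nodes not separated by any sphere of level at least $k$. They are nested and have diameter at most $4M2^k$. They are singletons at level $k_0$, and $V$ is the only cluster at level $k_1$. We write $C_k(u)$ for the level-$k$ cluster containing $u$.

**Lemma 5** *The radii can be drawn one at a time so that:*

- (a) *Given the earlier radii, a level-$j$ sphere is within distance $\delta$ of a given node with probability at most $4\delta/(M2^j)$.*
- (b) *Each ball of radius $5M2^k$ contains the positions of at most $M^{O(d)}$ exceptional pairs $(\beta,j)$ with $t(\beta)\le k\le j+1$.*

*Proof* The items alive at level $j$ that a given level-$j$ sphere might hit lie in at most $N=M^{O(d)}$ cells of level $j$. By (I2), a uniform radius hits at most $12\Theta N/M\le3N$ of them on average.

Forbid the radii that hit more than $12N$ of them. These form at most a quarter of the interval. Every ball of radius $10M2^j$ then contains the positions of at most $N_0=2^{O(d)}N$ exceptional pairs of level $j$.

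Choose $L=O(\log N_0)$ with $2^L\ge88(L+2)N_0$, and draw the radii by decreasing level. At level $j$, also forbid the radii that bring the sphere within $11M2^{j-L}$ of $z_{\beta'}$ for an exceptional pair $(\beta',j')$ with $t(\beta')\le j<j'$. Draw the radius uniformly from what remains.

At every moment, (b) holds with the bound $(L+2)N_0$. Indeed, the levels $k-1,\dots,k+L-1$ contribute at most $N_0$ each. Now let $(\beta,j)$ and $(\beta',j')$ be exceptional, with $t(\beta),t(\beta')\le k$ and $k+L\le j<j'$. A level-$j$ sphere is within $M2^k$ of $z_\beta$ and more than $11M2^k$ from $z_{\beta'}$. So $c(z_\beta,z_{\beta'})>10M2^k$, and at most one further level contributes.

Consequently, the second rule forbids at most $(L+2)N_0$ intervals of length $22M2^{j-L}$. This is at most another quarter of the interval. Half of it remains, which gives (a). □

Let $N(z,k)$ count the spheres of level at least $k$ within distance $3\Theta2^k$ of $z$. The ball $B(z,3\Theta2^k)$ meets at most $2^{N(z,k)}$ clusters of level $k$. At each level only $2^{O(d)}$ spheres can contribute, and their probability bounds from Lemma 5(a) sum to at most $\kappa/M$.

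Write $2^{N(z,k)}$ as a product over the spheres and take conditional expectations one sphere at a time. For $M\ge\kappa$ this gives
$$\mathbb E\big[2^{N(z,k)}-1\big]\le\frac\kappa M,\qquad \mathbb E\big[2^{N(z_\gamma,k)}\,\mathbf 1[\text{a level-}j\text{ sphere hits }\gamma]\big]\le\frac\kappa M\,2^{t(\gamma)-j}, \tag{11}$$
where $\gamma$ is any item with $t(\gamma)\le k\le j$.

### 4.2 Sampling the answers

A cluster $C$ of level $k$ *asks* all level-$k$ cells within distance $\Theta2^k$ of $C$. It also asks a *bundle* for each exceptional pair $(\beta,j)$ with $t(\beta)\le k\le j+1$ and $c(z_\beta,C)\le4\Theta2^k$. The bundle is asked in two rounds.

1. Ask the probe $(z_\beta,j)$. Let $\tau$ be the highest rank at $(z_\beta,j)$ among the answer and all items. Since $\beta$ itself is an item, $t(\beta)\le\tau\le j$.
2. Ask all level-$\tau$ cells within $4\Theta2^\tau$ of $z_\beta$.

By Lemma 5(b), a cluster asks at most $M^{O(d)}$ lists. Let $r$ be twice this bound.

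The top cluster draws its outcome $\alpha$ with probability $Y_\alpha$. A cluster whose parent drew $\alpha'$ draws $\alpha$ with probability $Y_{\alpha\cup\alpha'}/Y_{\alpha'}$. By (3) these are probability distributions, and by induction every cluster has outcome $\alpha$ with probability $Y_\alpha$.

The answers of a cluster and its parent are jointly consistent. All clusters that ask the bundle $(\beta,j)$ and share an ancestor at level $j+1$ receive the same answers to it, because the clusters in between also ask it.

Let $a_w$ be the answer to $\{w\}$ at $C_{k_0}(w)$. It equals a given non-dummy arc $a$ with head $w$ with probability $X_a$. Rule (C2) gives the following property.

**Property 1** *Suppose that $Q_k(w)$ is asked at a level-$k$ cluster and $Q_{k+1}(w)$ at its parent. Then the parent's answer is no later in the order. If the parent's answer has head $w$, the two answers coincide. In particular, if the answer to $Q_k(w)$ at $C_k(w)$ has head $w$, then it is $a_w$.*

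### 4.3 Building the tree

Fix $u\notin V_0$. A *stage* is a pair $(k,a)$, where $a$ has a head $w$ with $c(u,w)\le\Theta2^k$, and $a$ is the answer to $Q_k(w)$ at $C_k(u)$. The stage is *final* if $a=a_w$. By Property 1, all stages of level $k_1$ are final. So are all stages with a dummy arc.

From a stage with $k<k_1$ and a non-dummy arc we can take a *step*. Let $b_l$ be the answer to $Q_l(w)$ at $C_l(u)$, for $l\ge k$. Let $k'$ be the first level $l>k$ at which one of the following holds.

- The arc $b_l$ has a lower layer than $a$. Put $a'=b_l$.
- The arc $b_l$ has the same layer as $a$, and $t(b_l)\le l$. Let $a'$ be the answer at $C_l(u)$ to the level-$l$ cell containing the tail of $b_l$.

By Property 1, $k'\le\max\{k+1,t(a)\}$, and $c_{b_{k'}}\le c_a$ in the second case. The tail in that case is within $\Theta2^k+(2^s+1)2^{k'}\le\Theta2^{k'}$ of $u$, so its cell is asked. By (C3), $a'$ has a lower layer than $a$ in both cases. Its head $w'$ satisfies
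$$c(w,w')\le\min\{c_a,2^{k'+s}\}+2^{k'+1}. \tag{12}$$
Hence $c(u,w')\le\Theta2^{k'}$, and $(k',a')$ is a stage. The step *buys* the edge $w'w$.

Call the new stage *fresh* if $t(b_{k'-1})\ge k'$. This holds whenever $k'>k+1$, by the minimality of $k'$. It also holds for every step from level $k_0$, since all arcs have scale above $k_0$.

The *chain* of $u$ begins with one step from $(k_0,a_u)$ and stops at the next final stage. From a non-final stage $(k,a)$, it moves to $(k+1,a)$ at no cost if $b_{k+1}=a$. Otherwise it takes a step.

Layers decrease along the bought edges. Each chain ends at some $a_w$, where $w$ is a root or the start of another chain. So the bought edges join each $u$ to a root in at most $H(u)$ hops. A breadth-first forest grown from $V_0$ in their union is a feasible solution.

A *shelter* for a stage of level $k$ is a spanner edge $g$ and a level $j\ge k$ with the following properties.

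- We have $t(g)\le k$ and $c(u,z_g)\le2\Theta2^k$, and a level-$j$ sphere separates the ends of $g$.
- Let $\beta$ be the item above $g$ that is alive at level $j$. The bundle $(\beta,j)$ has $\tau>k$ at $C_{j+1}(u)$.

Under the first condition, $(\beta,j)$ is exceptional, and $c(u,z_\beta)\le3\Theta2^l$ for all $l\ge\max\{k,t(\beta)\}$. So $C_l(u)$ asks the bundle for all such $l\le j+1$.

**Lemma 6** *Every non-final stage of a chain has a shelter.*

*Proof* Let $(k,a)$ be a non-final stage with head $w$. We begin with an observation.

$(*)$ If $(g,j)$ satisfies the first condition and has $\tau=k$, then $w\notin C_{j+1}(u)$.

Indeed, we would otherwise have $t(\beta)\le k$, and both $C_k(u)$ and $C_k(w)$ would ask the bundle and receive the same answers. The bundle includes $Q_k(w)$, so Property 1 would make the stage final.

By Property 1 again, $w\notin C_k(u)$. Let $j'\ge k$ be the highest level of a sphere separating $u$ and $w$. A spanner path from $u$ to $w$ contains an edge $g'$ such that $(g',j')$ satisfies the first condition. Let $\beta'$ and $\tau'$ correspond to it.

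Since $w\in C_{j'+1}(u)$, $(*)$ gives $\tau'\ne k$. So $(g',j')$ is a shelter as soon as $\tau'\ge k$. This holds if $t(\beta')\ge k$. Assume therefore that $t(\beta')<k$, so that $C_k(u)$ asks the probe $(z_{\beta'},j')$.

If the stage is fresh, an arc of scale at least $k$ with head within $\Theta2^k$ of $u$ is an answer at $C_{k-1}(u)$. It has rank at least $k$ at $(z_{\beta'},j')$, and (C2) gives $\tau'\ge k$.

If the stage is not fresh, it follows a non-final stage of level $k-1$. By induction that stage has a shelter $(g,j)$, with $\tau\ge k$. If $\tau>k$, the same shelter serves again.

If $\tau=k$, then $(*)$ gives $j'>j$. Some object has rank $k$ at $(z_\beta,j)$, and it is an item or an answer at $C_k(u)$. Since $c(z_\beta,z_{\beta'})\le6\Theta2^k$ and $j'\ge j+1$, (10) shows that this object has rank at least $k$ at $(z_{\beta'},j')$. Again $\tau'\ge k$. □

### 4.4 The cost

*Proof of Theorem 2* By (12), the first step of the chain of $u$ costs at most $(1+2^{2-s})c_{a_u}$. These steps contribute at most $(1+\varepsilon/2)\sum_ac_aX_a$ in expectation.

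Any other step, from a stage $(k,a)$ with head $w$, costs at most $2c_a+2^{k+2}$. The edge it buys depends only on the *site* $(C,Q)=(C_k(u),Q_k(w))$ and the answers. So we pay once per site, and we bound the two terms separately.

**The terms $2c_a$.** Fix $a$, with head $w$, and fix $k$. The cluster $C$ meets $B(w,\Theta2^k)$ and does not contain $w$. There are at most $2^{N(w,k)}-1$ such clusters.

A step requires the answer $a$ for $Q_k(w)$ at $C$, and a different answer for $Q_{k+1}(w)$ at its parent. Given the spheres, Property 1 shows that this has probability
$$Y_{(Q_k(w)\mapsto a)}-Y_{(Q_{k+1}(w)\mapsto a)}.$$
These differences sum over $k$ to at most $X_a$. By (11), the expected total is at most $\kappa Z/M$.

**The terms $2^{k+2}$.** Take a shelter $(g,j)$ for the stage, with its item $\beta$. Let $\gamma$ be the item above $g$ that is alive at level $k$. A level-$j$ sphere hits $\gamma$. Moreover, $C$ meets $B(z_\gamma,3\Theta2^k)$, and $Q$ is one of at most $\kappa$ cells within $4\Theta2^k$ of $z_\gamma$.

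There are a level $t\in(k,j]$ and an object $o$ with these properties:

- $\gamma$ is alive at level $t-1$;
- $t(o)\ge t$, and (10) holds with $z=z_\gamma$;
- $o$ is an item, or it is the answer to the probe $(z_\gamma,j)$ at $C$.

Indeed, if $\gamma\ne\beta$, take the item absorbing $\gamma$ and its scale. If $\gamma=\beta$, take $t=\tau$ and an object of that rank.

Put $X_o=1$ for items. Given the spheres, an arc $o$ answers a given probe at $C$ with probability at most $X_o$. By (11), the expected number of sites associated with a fixed tuple $(o,t,j,\gamma,k)$ is at most $(\kappa/M)X_o2^{t(\gamma)-j}$.

For fixed $(o,t,j)$, (I2) shows that the eligible items $\gamma$ weigh at most $\kappa(j-t+1)^d2^t$. Also $\sum_{k<t}2^{k+2}\le2^{t+2}$. The expected total is therefore at most
$$\frac\kappa M\sum_oX_o\sum_{t\le t(o)}2^t\sum_{j\ge t}(j-t+1)^d\,2^{t-j}\ \le\ \frac\kappa M\sum_oX_o2^{t(o)}\ \le\ \frac\kappa M\,Z .$$

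The solution thus has expected cost at most $(1+\varepsilon/2+\kappa/M)Z$. A suitable $M=(2d/\varepsilon)^{O(d)}$ makes this at most $(1+\varepsilon)Z$ and gives $r=(2d/\varepsilon)^{O(d^2)}$.

The numbers of levels and lists are polynomial in the input size, and the cuts (1) can be replaced by flows. For fixed $r$, solving the relaxation and rounding it take polynomial time. □

## 5 The diameter-constrained problem

A tree has diameter at most an even $D$ exactly when some node is within $D/2$ edges of all nodes. For odd $D$, the corresponding condition is that every node is within $(D-1)/2$ edges of an end of some fixed edge. The DMSTP is thus the minimum of $O(n^2)$ instances of Sect. 2, one for each choice of center.

**Corollary 1** *For the DMSTP with metric costs and $D\ge2$, the optimum is at most $\Gamma$ times the least Hop-Cut bound over all centers. In doubling dimension at most $d$, it is at most $1+\varepsilon$ times the least Lifted Hop-Cut bound, with $r$ and $\mathcal L$ as in Theorem 2.*

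For even $D$, the model of [14] avoids the enumeration. It adds an artificial root $0$ with zero-cost arcs, imposes $\sum_px_{0p}=1$, and uses the hop limit $D/2+1$.

**Theorem 3** *For metric costs and even $D$, this model has integrality gap bounded by an absolute constant.*

*Proof* Let $Z'$ be the value of a feasible point. For each nonempty proper subset $W$ of the original nodes, the non-root arcs entering $W$ have value at least $1-\sum_{p\in W}x_{0p}$. Adding the same inequality for the complement gives $\mathrm{MST}\le2Z'$.

Place the root at distance $\operatorname{diam}V$ from every node. This gives a metric instance with $Z=Z'+\operatorname{diam}V\le3Z'$. Run the rounding of Sect. 3.3, but take $S_1=\{0,p\}$, where $p$ is drawn with probability $x_{0p}$.

Let $2^i<c(v,0)$. We have $|P_v|-g_v(i)\ge1$ always, and $|P_v|-g_v(i)\ge2$ unless the node following the root on $P_v$ lies in $B(v,2^i)$. Hence
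$$2-\lambda_v(i)\le\sum_{q\in B(v,2^i)}x_{0q},$$
which is (8) for $h=1$. The induction for $h\ge2$ is unchanged, since it refers only to layers at least 1.

No later node needs to be joined to the root, because $p$ is at least as close. Deleting the root leaves a tree of diameter at most $D$ and expected cost $O(Z')$. □

## 6 Conclusion

For metric costs, the layered graph bound is within a constant factor of the optimum for every hop limit. In fixed doubling dimension, a polynomial-size lifting brings it within any prescribed accuracy.

The constants are large, so these results do not predict the nearly zero gaps measured in [14]. The exact metric gap of Hop-Cut remains open. The lists in Theorem 2 depend on the costs, and we do not know whether a constant number of Sherali–Adams levels on the variables $X$ alone would suffice.

## Appendix A: Proof of Lemma 1

*Proof* Embed $V$ isometrically in $\ell_\infty^n$. Let $\Phi(\delta)$ be the least length of a polygonal tree that comes within $\delta$ of every node. Trees may cross themselves, and a single point is allowed. The minimum exists because trees with at most $2n$ vertices suffice. The function $\Phi$ is nonincreasing and at most MST.

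Fix $k$ and put
$$\delta=\frac{2^k}{15J},\qquad L=2J2^k,\qquad\Delta_k=\Phi(\delta)-\Phi(8L).$$
The ratio $L/\delta$ is constant, so $\sum_k\Delta_k=O(\mathrm{MST})$ by telescoping. As $\sum_k2^k\le4\,\mathrm{MST}$, it suffices to show that $n_k\le1+O(\Delta_k/2^k)$.

Let $T$ attain $\Phi(\delta)$. If $T$ has no path longer than $2\delta$, then one set covers $V$. Otherwise, let $T'$ be the subtree formed by the midpoints of the paths of length $2\delta$ in $T$.

Every point of $T$ is within $\delta$ of $T'$, so each node $y$ has a point $\hat y\in T'$ within $2\delta$. Each leaf of $T'$ carries its own branch of $T\setminus T'$ of length at least $\delta$. Hence $T'$ has at most $\Delta_k/\delta$ leaves, and it consists of at most $2\Delta_k/\delta$ paths without interior branch points.

Cut each of these paths into pieces of length $L$ and at most one shorter piece. A piece is *inner* if it has three full pieces on each side in its path. The union of these seven pieces is its *window*. At most $14\Delta_k/\delta$ pieces are not inner. From any family of inner pieces we can select a seventh whose windows have disjoint interiors.

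An inner piece is *bent* if the ends of its window are less than $7L-\delta$ apart. Replacing disjoint bent windows by segments saves $\delta$ for each, and leaves the tree within $8L$ of all nodes. So at most $7\Delta_k/\delta$ pieces are bent.

An inner piece is *linked* if one of its points $p$ is within $L$ of a point $q\in T'$ outside its window. Select a seventh of the linked pieces with disjoint windows. Each selected piece points to at most one selected window whose interior contains its $q$. A digraph of out-degree at most one is 3-colorable. So we can keep a third of the selected pieces, say $m$ of them, such that no $q$ lies in the interior of a kept window.

Delete the interior of each kept window, except for its point $p$, and add the segment $pq$. This leaves $m+1$ components. The $2m$ deleted half-windows would reconnect them, so some $m$ of these suffice. Every half-window has length at least $3L$, so we have saved at least $2Lm$. The new tree is within $8L$ of all nodes. Thus at most $21\Delta_k/(2L)$ pieces are linked.

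Suppose that $\hat y$ lies on an inner piece that is neither bent nor linked. For each $p\in B(y,J2^k)$, the point $\hat p$ is within $L$ of $\hat y$, and so lies in the window. Differences of arc length along the window agree with the distances between these nodes up to $5\delta$. Let $o$ be the node of the ball for which $\hat o$ comes first in the window. Then $c(o,\cdot)-c(o,y)$ is a chart with error at most $15\delta=2^k/J$, and $(y,k)$ is $J$-flat.

Finally, cut each of the other $O(\Delta_k/2^k)$ pieces into $O(1)$ parts of length at most $\delta$. The nodes $y$ with $\hat y$ in one part form a set of diameter at most $5\delta$. These sets cover all nodes that are not $J$-flat at level $k$. □
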